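# The best learning rate for classification with Gaussian kernels and convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a support vector machine (SVM) with Gaussian kernel can classify when the conditional probability is $r$-smooth on $[0,1]^d$, the Tsybakov noise exponent is $q$, and the marginal distribution is arbitrary. Put $\beta(s)=\frac{q+1}{q+2}\cdot\frac{s}{s+d}$, so that the minimax rate for $m$ samples is $m^{-\beta(2r+qr)}$. First, SVM with a suitably smoothed hinge loss attains $m^{-\beta(2r+q\min\{r,1\})}$ up to logarithms. When $r>1$ and $q>0$, this beats the known rates for both the quadratic and the hinge loss. Second, this exponent is the best possible. For $r>1$ and each large $m$, a single distribution defeats all convex losses, widths and regularization parameters at once, subject only to a polynomial conditioning bound. Thus Gaussian SVM can reach the minimax exponent if and only if $r\le1$ or $q=0$. Third, SVM with quadratic loss reaches the minimax rate up to logarithms for all $r$ and $q$ if the sample is first thinned by a rule that ignores the labels.

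## 1 Introduction

A Gaussian support vector machine (SVM) is specified by a convex loss, a kernel width and a regularization parameter. Its learning rates have been studied one family of losses at a time (Steinwart and Scovel, 2007; Xiang and Zhou, 2009; Eberts and Steinwart, 2013; Hamm and Steinwart, 2021). Lin, Zeng and Chang (2017) showed that the quadratic and truncated quadratic losses are almost minimax optimal when the conditional probability is $r$-smooth. They also obtained faster rates under a Tsybakov noise condition with exponent $q$.

For $q>0$, those faster rates fall short of the minimax rate of Audibert and Tsybakov (2007), who expected procedures such as SVM to attain it (see the end of Section 1 of their preprint). The gap could come from the analysis, from the choice of loss, or from the algorithm itself. To tell these apart, one has to optimize over all convex losses.

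We carry out this optimization. A new loss, which depends on the sample size, closes part of the gap. A matching lower bound shows that the rest cannot be closed, even by an oracle that chooses the loss and both parameters after seeing the sample and the distribution. We then show that the remaining gap disappears if the algorithm may discard sample points.

Section 2 describes the algorithms, and Section 3 states the results. Section 4 relates them to earlier work. Section 5 proves two oracle inequalities, and Section 6 contains the proofs of the main theorems.

## 2 Gaussian Kernel Classifiers with Convex Loss

Let $X=[0,1]^d$, and let $D=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a distribution $\rho$ on $X\times\{-1,1\}$ with marginal $\rho_X$. Write $g(x)=2\mathbf P[y=1|x]-1$ and $\operatorname{sign}(0)=1$. The Bayes rule is $f_c=\operatorname{sign}(g)$. The excess misclassification error of a real function $f$ is
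$$
\mathcal M(f)=\mathbf P[\operatorname{sign}f(x)\ne y]-\mathbf P[f_c(x)\ne y]=\int_{\{\operatorname{sign}f\ne f_c\}}|g|\,d\rho_X .
$$

Let $\mathcal H_\sigma$, with norm $\|\cdot\|_\sigma$, be the reproducing kernel Hilbert space of $G(x,x')=\exp(-|x-x'|^2/\sigma^2)$. Put $G_x=G(x,\cdot)$. The SVM with loss $\phi$ is
$$
f^\phi_{D,\sigma,\lambda}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\sigma^2\Big\}.\tag{1}
$$

A convex loss is calibrated for classification exactly when $\phi'(0)$ exists and is negative (Bartlett et al., 2006). After rescaling $\lambda$, we may take $\phi'(0)=-1$. We use a quantitative form of this condition.

**Definition 1.** For $L\ge1$, let $\Phi(L)$ be the set of convex $\phi:\mathbf R\to[0,\infty)$ whose subgradients satisfy $|\phi'(u)+1|\le L|u|$ whenever $|u|\le1/L$.

No smoothness is required away from the origin. After normalization, the hinge, logistic and exponential losses each belong to $\Phi(L)$ for a constant $L$. So does every twice smooth classifying loss of Lin et al. (2017). We shall allow $L$ to grow like any power of $m$.

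The following family turns out to be optimal.

**Definition 2.** For $0<\tau\le1$, put $u_\tau=\tanh(1/\tau)$. Let $T(u)=\tau\operatorname{artanh}u$ for $|u|\le u_\tau$, and $T(u)=\operatorname{sign}u$ otherwise. The *entropic hinge loss* is
$$
\phi_\tau(u)=\int_u^\infty(1-T(v))\,dv .
$$

This loss is convex, nonincreasing and $2$-Lipschitz. It vanishes on $[u_\tau,\infty)$, satisfies $\phi_\tau(0)\le1$, and belongs to $\Phi(2)$. On $[-u_\tau,u_\tau]$ it equals, up to an additive constant, the hinge loss minus $\tau$ times the binary entropy of $(1+u)/2$.

Our second algorithm applies (1) to a subsample. For $\mu>0$ and $I\subset\{1,\dots,m\}$, let $\mathbf G_I=(G(x_i,x_j))_{i,j\in I}$, $\mathbf k_x=(G(x_i,x))_{i\in I}$ and
$$
V_I(x)=\mu^{-1}\big(1-\mathbf k_x^\top(\mathbf G_I+\mu)^{-1}\mathbf k_x\big)=\Big\langle G_x,\Big(\mu+\sum_{i\in I}G_{x_i}\otimes G_{x_i}\Big)^{-1}G_x\Big\rangle_\sigma .
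$$
The second expression shows that $V_I(x)$ decreases as $I$ grows.

**Definition 3.** Let $0<\mu<1$ and $0<t\le1$. Starting from $I_0=\emptyset$, put $I_i=I_{i-1}\cup\{i\}$ if $V_{I_{i-1}}(x_i)>t^2$, and $I_i=I_{i-1}$ otherwise. The *thinned SVM* is
$$
f_D^{\rm thin}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\sum_{i\in I_m}(1-y_if(x_i))^2+\mu\|f\|_\sigma^2\Big\}.
$$

## 3 Main Results

Fix $r>0$ and $0\le q<\infty$. Write $r=n+v$, with $n$ an integer and $0<v\le1$. Let $\|\cdot\|_{C^r}$ be the maximum of the sup norms of the derivatives of order at most $n$ and the $v$-Hölder seminorms of those of order $n$.

**Assumption 1.** The function $g$ has an extension to $\mathbf R^d$ with $\|g\|_{C^r}\le c_0$.

**Assumption 2.** For all $t>0$, $\rho_X(|g|\le t)\le c_1t^q$.

Let $\mathcal P$ be the set of distributions that satisfy both assumptions. Lower bounds are stated for $c_1\ge c_1^*$, a constant depending only on $r,q,d,c_0$. Some such restriction is needed, since $\mathcal P$ is empty for small $c_1$. Put
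$$
\beta(s)=\frac{q+1}{q+2}\cdot\frac{s}{s+d},\qquad \bar r=\min\{r,1\},\qquad s^*=2r+q\bar r .
$$

**Theorem 1.** *Let $m\ge3$ and $w=m^{-1/(s^*+d)}$. Choose $\tau=w^{\bar r}$, $\sigma=w/\log m$ and $\lambda=1/m$. For every $\rho\in\mathcal P$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$
\mathcal M(f^{\phi_\tau}_{D,\sigma,\lambda})\le C\,m^{-\beta(s^*)}(\log m)^{2d+1}\log\frac2\delta ,
$$
*where $C$ depends only on $r,q,d,c_0,c_1$.*

The next theorem is our central result.

**Theorem 2.** *Let $r>1$, $c_1\ge c_1^*$, $A\ge1$ and $\nu>0$. There are distributions $\rho_m\in\mathcal P$ such that, with probability tending to one, a sample of size $m$ from $\rho_m$ satisfies*
$$
\inf_{\phi\in\Phi(m^A)}\ \inf_{\sigma>0}\ \inf_{\lambda\ge m^{-A}}\ \mathcal M(f^\phi_{D,\sigma,\lambda})\ \ge\ m^{-\beta(2r+q)-\nu}.
$$

The infimum is taken after the sample is drawn. The bound therefore covers every data-dependent choice of $(\phi,\sigma,\lambda)$ in this range, including cross-validation.

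Thinning the sample overcomes this bound.

**Theorem 3.** *Let $m\ge3$, $\sigma=m^{-1/(2r+qr+d)}$, $t=\sigma^r$ and $\mu=\sigma^d$. Then*
$$
\sup_{\rho\in\mathcal P}\mathbf E\,\mathcal M(f_D^{\rm thin})\le C\,m^{-\beta(2r+qr)}(\log m)^{2d(q+2)},
$$
*and at most $Cm^{(2r+d)/(2r+qr+d)}(\log m)^{d+1}$ sample points are kept.*

For $c_1\ge c_1^*$, every learning rule $D\mapsto f_D$ obeys the minimax bound
$$
\sup_{\rho\in\mathcal P}\mathbf E\,\mathcal M(f_D)\ge c\,m^{-\beta(2r+qr)}.\tag{2}
$$
This is Theorem 4.1 of Audibert and Tsybakov (2007), with a small change explained in Section 6.3. Hence Theorem 3 is optimal up to logarithms. For the unmodified algorithm we obtain the exact exponent.

**Corollary 1.** *For all $r>0$, $q\ge0$, $A\ge1$ and $c_1\ge c_1^*$,*
$$
\inf_{\phi\in\Phi(m^A),\ \sigma>0,\ \lambda\ge m^{-A}}\ \sup_{\rho\in\mathcal P}\ \mathbf E\,\mathcal M(f^\phi_{D,\sigma,\lambda})=m^{-\beta(2r+q\min\{r,1\})+o(1)}.
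$$
*This is the minimax exponent if and only if $r\le1$ or $q=0$.*

## 4 Related Work and Discussion

Lin et al. (2017, Theorem 2) obtain the exponent $\beta(2r)$ on $\mathcal P$ for the quadratic and truncated quadratic losses. They insert a surrogate risk bound into a comparison inequality. Recent results on manifolds follow the same route (Lei et al., 2026).

For the hinge loss, our assumptions imply a margin-noise exponent of $\bar r(q+1)$. The bounds of Steinwart and Christmann (2008, Chapter 8) and Hamm and Steinwart (2021) then give $\beta((q+2)\bar r)$. So the exponent in Theorem 1 was known for $r\le1$ and for $q=0$. In all other cases it is strictly larger than both earlier exponents.

**Table 1.** Exponents on $\mathcal P$ for $r>1$.

| Method | Source | Exponent | $r=3,\ q=4,\ d=10$ |
|---|---|---|---|
| Quadratic or truncated quadratic loss | Lin et al. (2017) | $\beta(2r)$ | 0.313 |
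| Hinge loss | Steinwart and Christmann (2008) | $\beta(2+q)$ | 0.313 |
| Best convex loss | Theorems 1 and 2 | $\beta(2r+q)$ | 0.417 |
| Thinned SVM (minimax) | Theorem 3 | $\beta(2r+qr)$ | 0.536 |

Here is an informal reason for the value $2r+q$. A convex loss can discount the points with $|g|>\tau$ only if its regression function levels off near $|g|=\tau$. A kernel of width $\sigma$ resolves this bend only if $\tau\gtrsim\sigma$. The squared approximation error $\sigma^{2r}$ is therefore paid on a set of mass $\sigma^q$. The minimax rate would require mass $\sigma^{qr}$.

Earlier lower bounds against all convex losses include Long and Servedio (2010), Ben-David et al. (2012), Daniely et al. (2014) and Diakonikolas et al. (2019). They concern the learning of halfspaces, where the failure persists with unlimited data. We share with this literature the idea that a few well-placed atoms can drag a convex minimizer. Here, however, the algorithm is consistent and its exact rate is at issue. We also use the fact that flat Gaussian interpolation tends to polynomial interpolation (Driscoll and Fornberg, 2002).

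The loss $\phi_\tau$ is of Fenchel–Young type (Blondel et al., 2020), and our approximation of $g$ is that of Eberts and Steinwart (2013). Selection rules like Definition 3 appear in sparse kernel regression (Engel et al., 2004) and selective sampling (Cesa-Bianchi et al., 2009). The log-determinant argument is standard for kernel bandits (Srinivas et al., 2010).

The difficulty in Theorem 3 is that $g$ need not lie in $\mathcal H_\sigma$, and least squares can amplify a uniform approximation error (see Maran and Szepesvári, 2026). We control this with a localization bound valid for every design, proved by the conjugation method of Combes and Thomas (1973).

Theorem 2 uses discrete marginals, which our assumptions allow. It makes no claim under additional density assumptions. It also does not cover an unpenalized offset in (1), or the superpolynomially small $\lambda$ associated with fixed-width kernels (Lin and Reimherr, 2025).

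## 5 Oracle Inequalities

In this section and in Section 6.1, constants depend only on $r,q,d,c_0,c_1$ unless stated otherwise. Both oracle inequalities use the following standard fact.

**Lemma 1.** *For every cube $U$ of side $\sigma$ and every $m\ge3$, there is a subspace $\mathcal V\subset\mathcal H_\sigma$ with $\dim\mathcal V\le C\log^dm$ such that $\operatorname{dist}(G_x,\mathcal V)\le m^{-2}$ for all $x\in U\cap X$.*

**Proof.** Let $z=(x-x_U)/\sigma$, where $x_U$ is the center of $U$. The functions $(2^{|\mathbf j|}/\mathbf j!)^{1/2}z^{\mathbf j}e^{-|z|^2}$, indexed by multi-indices $\mathbf j$, form an orthonormal basis of $\mathcal H_\sigma$ (Steinwart et al., 2006). Let $\mathcal V$ be the span of those with $|\mathbf j|\le n$. Then $\operatorname{dist}(G_x,\mathcal V)^2\le\sum_{j>n}(2d)^j/j!$, which is at most $m^{-4}$ for $n=\lceil C\log m\rceil$. $\square$

### 5.1 Oracle inequality for the entropic hinge loss

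Put $\mathcal E(f)=\int\phi_\tau(yf(x))\,d\rho$ and $f^*=\tanh(g/\tau)$. Since $T$ is odd, the conditional risk at $x$ has derivative $T(\cdot)-g(x)$. Hence
$$
\mathcal E(f)-\mathcal E(f^*)=\int_X\int_{f^*(x)}^{f(x)}(T(u)-g(x))\,du\,d\rho_X(x).\tag{3}
$$
Let $\pi$ denote clipping to $[-u_\tau,u_\tau]$. Clipping preserves signs and does not increase the loss. Let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$.

**Theorem 4.** *Let $0<\sigma,\tau\le1$, $m\ge3$ and $\hat f=f^{\phi_\tau}_{D,\sigma,1/m}$. If $f_0\in\mathcal H_\sigma$ and $\|f_0\|_\infty\le2$, then with probability at least $1-\delta$,*
$$
\mathcal E(\pi\hat f)-\mathcal E(f^*)\le C\Big[\mathcal E(f_0)-\mathcal E(f^*)+\tau\|f_0-f^*\|_\rho^2+\frac{\|f_0\|_\sigma^2}m+\frac{\sigma^{-d}\log^{d+1}m+\log(2/\delta)}{\tau m}\Big].
$$

**Proof.** Comparison with $f=0$ gives $\|\hat f\|_\sigma\le\sqrt m$. Cover $X$ by $\lceil1/\sigma\rceil^d$ cubes of side $\sigma$. On each cube, a function of norm at most $\sqrt m$ is uniformly within $1/m$ of its projection onto the space $\mathcal V$ of Lemma 1. These projections have a $1/m$-net of size at most $(3m^{3/2})^{\dim\mathcal V}$. So the ball of radius $\sqrt m$ has a uniform $2/m$-net $\mathcal N$, consisting of piecewise defined functions, with $\log|\mathcal N|\le C\sigma^{-d}\log^{d+1}m$.

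Put $\xi_f=\phi_\tau(y\pi f(x))-\phi_\tau(yf^*(x))$, so that $|\xi_f|\le4$. Since $T'\ge\tau$ on $(-u_\tau,u_\tau)$, (3) gives
$$
\mathbf E\xi_f^2\le4\|\pi f-f^*\|_\rho^2\le8\tau^{-1}\mathbf E\xi_f .
$$
Write $\mathbf E_D$ for the sample mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$,
$$
\mathbf E\xi_f\le2\mathbf E_D\xi_f+C\,\frac{\log|\mathcal N|+\log(2/\delta)}{\tau m}\qquad\text{for all }f\in\mathcal N .
$$
The Lipschitz property extends this to $\hat f$ at a cost of $C/m$.

Put $\xi^0=\phi_\tau(yf_0(x))-\phi_\tau(yf^*(x))$. By (1), $\mathbf E_D\xi_{\hat f}\le\mathbf E_D\xi^0+\|f_0\|_\sigma^2/m$. We have $|\xi^0|\le6$ and $\mathbf E(\xi^0)^2\le4\|f_0-f^*\|_\rho^2$. Bernstein's inequality therefore gives, with probability at least $1-\delta/2$,
$$
\mathbf E_D\xi^0\le\mathbf E\xi^0+\tau\|f_0-f^*\|_\rho^2+\frac{C\log(2/\delta)}{\tau m}.
$$
Combining these estimates proves the theorem. $\square$

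### 5.2 Oracle inequality for the thinned SVM

**Theorem 5.** *Let $m\ge200$, $0<\sigma,t\le1$ and $1/m\le\mu<1$, and let Assumption 2 hold. Suppose that some $f_0\in\mathcal H_\sigma$ satisfies $\sup_X|f_0-g|\le C_0t$ and $\mu\|f_0\|_\sigma^2\le C_0^2$. Then, with $C$ also depending on $C_0$,*
$$
\mathbf E\,\mathcal M(f_D^{\rm thin})\le C\Big(t^{q+1}+\frac{\sigma^{-d}}{mt}\Big)(\log m)^{2d(q+2)},\qquad |I_m|\le C\sigma^{-d}t^{-2}\log^{d+1}m .
$$

We have $f_D^{\rm thin}(x)=\sum_{i\in I_m}l_iy_i$, where $l=l(x)=(\mathbf G_{I_m}+\mu)^{-1}\mathbf k_x$. We first show that these weights are localized, whatever the design.

**Lemma 2.** *If $m\ge200$ and $\mu\ge1/m$, then*
$$
|l_i(x)|\le4m^{3/2}\exp\Big(-\frac{|x-x_i|}{\sigma\sqrt{\log m}}\Big).
$$

**Proof.** Put $z_i=(x_i-x)/\sigma$, and fix $a\in\mathbf R^d$ with $|a|^2=1/\log m$. Let $\xi\sim N(0,2\,\mathrm{Id})$, and define
$$
M_{ij}=e^{a\cdot(z_i-z_j)-|z_i-z_j|^2}=e^{|a|^2/4}\,\mathbf E\,e^{\mathrm i\xi\cdot(z_i-z_j-a/2)} .
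$$
For every real vector $v$,
$$
v^\top Mv=e^{|a|^2/4}\,\mathbf E\Big[\cos(\xi\cdot a/2)\Big|\sum_jv_je^{\mathrm i\xi\cdot z_j}\Big|^2\Big]\ge-2m|v|^2\,\mathbf P[|\xi\cdot a|>\pi].
$$
The probability is at most $2m^{-\pi^2/4}$, so $v^\top(M+\mu)v\ge\mu|v|^2/2$.

The vector $v_i=e^{a\cdot z_i}l_i$ solves $(M+\mu)v=(e^{a\cdot z_i-|z_i|^2})_i$, and the entries on the right lie in $[0,2]$. Hence $|v|\le4\sqrt m/\mu\le4m^{3/2}$. Now take $a$ in the direction of $z_i$. $\square$

**Proof of Theorem 5.** Let $U$ be a cube of side $\sigma$, and let $\mathbf G_U$ be the Gram matrix of the kept points in $U$. Deleting the other points only increases $V$. Expanding the determinant one point at a time therefore gives
$$
\sum_{i\in I_m,\ x_i\in U}\log\big(1+V_{I_{i-1}}(x_i)\big)\le\log\det(\mathrm{Id}+\mathbf G_U/\mu)\le C\log^{d+1}m.\tag{4}
$$
For the last inequality, note that the eigenvalues of $\mathbf G_U$ are at most $m$. By Lemma 1, all but the largest $C\log^dm$ of them sum to at most $m^{-3}$.

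Each term on the left of (4) is at least $t^2/2$. So $U$ contains at most $Ct^{-2}\log^{d+1}m$ kept points, which proves the bound on $|I_m|$.

Fix $x$, and put $V=V_{I_m}(x)$ and $\Gamma=\log^{2d}m$. Direct expansion gives
$$
\Big\|G_x-\sum_il_iG_{x_i}\Big\|_\sigma^2+\mu|l|^2=\mu V.\tag{5}
$$
By Lemma 2, the points farther than $3\sigma\log^{3/2}m$ from $x$ contribute at most $1$ to $\sum_i|l_i|$. There are at most $Ct^{-2}\Gamma^2$ other kept points. Thus $\sum_i|l_i|\le1+C\Gamma\sqrt V/t$, by Cauchy–Schwarz and (5). Now write
$$
f_D^{\rm thin}(x)-g(x)=\sum_il_i(y_i-g(x_i))+\sum_il_i(g-f_0)(x_i)+\Big\langle f_0,\sum_il_iG_{x_i}-G_x\Big\rangle_\sigma+(f_0-g)(x).
$$
The weights do not depend on the labels. Conditionally on the inputs, Hoeffding's inequality bounds the first sum by $2\sqrt{V\log m}$, except with probability $2m^{-2}$. Outside that event,
$$
|f_D^{\rm thin}(x)-g(x)|\le C\Gamma(t+\sqrt V).
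$$

A misclassification at $x$ forces $|g(x)|\le|f_D^{\rm thin}(x)-g(x)|$. By Assumption 2, the points with $V\le t^2$ therefore contribute at most $C(\Gamma t)^{q+1}$ to $\mathbf E\mathcal M$.

For the other points, put $\psi(v)=\log(1+v)\mathbf 1\{v>t^2\}$. When $V>t^2$ we have $\min\{1,\sqrt V\}\le2\psi(V)/t$. The function $\psi$ is nondecreasing, $V_{I_m}\le V_{I_{i-1}}$, and $x_i$ is independent of the function $V_{I_{i-1}}$. Hence (4) gives
$$
\mathbf E\int\psi(V_{I_m})\,d\rho_X\le\frac1m\,\mathbf E\sum_{i=1}^m\psi(V_{I_{i-1}}(x_i))\le\frac{C\sigma^{-d}\log^{d+1}m}m .
$$
Altogether, $\mathbf E\mathcal M\le2m^{-2}+C(\Gamma t)^{q+1}+C\Gamma\sigma^{-d}(mt)^{-1}\log^{d+1}m$. $\square$

## 6 Proofs

### 6.1 Proof of Theorem 1

After multiplying by a fixed cutoff equal to $1$ on $X$, we may assume that the extension of $g$ is supported in a fixed compact set. Let $n=\lceil r\rceil$ and $\varphi_w(x)=(\pi w^2)^{-d/2}e^{-x\cdot x/w^2}$. Define
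$$
\mathcal K_w=\sum_{j=1}^n\binom nj(-1)^{j-1}\varphi_{jw},\qquad g_w=\mathcal K_w*g .
$$
Up to sign, $g_w-g$ is the average of the $n$-th differences of $g$ over steps with density $\varphi_w$. With $\mathcal F$ denoting the Fourier transform, we also have
$$
\|f\|_\sigma^2\le C\sigma^{-d}\int|\mathcal Ff(\xi)|^2e^{\sigma^2|\xi|^2/4}d\xi,\qquad|\mathcal F\mathcal K_w(\xi)|\le2^ne^{-w^2|\xi|^2/4}.
$$
Therefore, for $0<w\le1$,
$$
\|g_w-g\|_\infty\le Cw^r,\qquad\|g_w\|_w^2\le Cw^{-d}.\tag{6}
$$

**Lemma 3.** *With the parameters of Theorem 1, put $\tilde f=\tanh(g_w/\tau)$. There is $f_0\in\mathcal H_\sigma$ with $\|f_0-\tilde f\|_\infty\le1/m$ and $\|f_0\|_\sigma^2\le C\sigma^{-d}/\tau$.*

**Proof.** The function $g_w$ is entire and real on $\mathbf R^d$. For $|y|\le w$,
$$
|\nabla g_w(x+\mathrm iy)|=\Big|\int\nabla\mathcal K_w(h+\mathrm iy)\,(g(x-h)-g(x))\,dh\Big|\le Cw^{\bar r-1}=C\tau/w .
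$$
So $|\operatorname{Im}g_w(x+\mathrm iy)|\le\pi\tau/4$ for $|y|\le cw$. On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le\min\{1,2|z|\}$. Thus, for $|y|\le cw$, the function $\tilde f(x+\mathrm iy)$ is holomorphic, is bounded by $1$, decays rapidly in $x$, and satisfies $\int|\tilde f(x+\mathrm iy)|\,dx\le C/\tau$.

Shifting the contour gives $|\mathcal F\tilde f(\xi)|\le C\tau^{-1}e^{-cw|\xi|}$. Obtain $f_0$ from $\tilde f$ by deleting the frequencies above $\Omega=C'w^{-1}\log m$. Since $\tau^{-1}w^{-d}\le m$, a large constant $C'$ makes $\|f_0-\tilde f\|_\infty\le1/m$. As $\sigma\Omega=C'$, we get $\|f_0\|_\sigma^2\le C\sigma^{-d}\int\tilde f^2\le C\sigma^{-d}/\tau$. $\square$

We now bound the terms in Theorem 4. Since $w^r\le\tau$, (6) implies that on $X$
$$
|T(\tilde f)-g|\le Cw^r,\qquad|\tilde f-f^*|\le Cw^r\tau^{-1}e^{-2|g|/\tau}.
$$
Assumption 2 gives $\int e^{-2|g|/\tau}d\rho_X\le C\tau^q$. By (3) and Lemma 3,
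$$
\mathcal E(f_0)-\mathcal E(f^*)+\tau\|f_0-f^*\|_\rho^2\le Cw^{2r}\tau^{q-1}+C/m .
$$
Because $w^{2r}\tau^q=w^{s^*}=w^{-d}/m$, Theorem 4 yields, with probability at least $1-\delta$,
$$
\tau\big(\mathcal E(\pi\hat f)-\mathcal E(f^*)\big)\le Cw^{s^*}(\log m)^{2d+1}\log(2/\delta).\tag{7}
$$

At a misclassified point, the inner integral in (3) is at least its value for $f(x)=0$. That value is $\tau\log\cosh(g/\tau)\ge\frac13\min\{g^2/\tau,|g|\}$. For $0<t\le\tau$, splitting at $|g|=t$ gives
$$
\mathcal M(\hat f)\le c_1t^{q+1}+\frac{3\tau}t\big(\mathcal E(\pi\hat f)-\mathcal E(f^*)\big).
$$
Take $t=w^{s^*/(q+2)}$, which is at most $\tau$, and apply (7). $\square$

### 6.2 Proof of Theorem 2

The distribution has a separate component for each of three ranges of widths. Small widths overfit a fine grid. Large widths cannot follow the signs on a coarse grid. Intermediate widths are defeated by small configurations that we call *levers*, in which fitting a few heavy atoms forces the wrong sign at a nearby light atom.

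Throughout, $m$ is large. The symbols $\lesssim$, $\asymp$, $O$ and $o$, and the constants $C$, may depend on $r,q,d,c_0,A,\nu$. They are uniform in $\phi,\sigma,\lambda$ and in the sample.

#### Step 1. The distribution

Put
$$
w=m^{-1/(2r+q+d)},\qquad t=w^{(2r+q)/(q+2)}.
$$
Then $t^{q+2}=w^{-d}/m$ and $t^{q+1}=m^{-\beta(2r+q)}$. Since $r>1$, we have $t\ge w^r$, and $w/t$ is a positive power of $m$.

Let $\varkappa=(3r+1)(q+2)+3d+5$. Fix $\varepsilon>0$ so small that $N=m^\varepsilon$ satisfies $N^\varkappa\le\min\{m^\nu,w/t,1/w\}$. Put $k=\lceil1+2A/\varepsilon\rceil$ and
$$
\zeta=(w/N^2)^r,\qquad B=(Nt/\zeta)^{1/(k-1)},\qquad P=(w/N^2)^q/N,\qquad p=t^qN^{-4r-2q-4}.
$$
Then $P\zeta^2=N^3pt^2$, and
$$
\zeta\le t,\qquad B\to\infty,\qquad B\le N,\qquad ptB^k\le P\zeta/N,\qquad mP\zeta^2\ge mpt^2\ge N.\tag{8}
$$

Fix four disjoint closed cubes in $X$. The marginal of $\rho_m$ consists of four groups of atoms, one group in each cube.

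1. *The fine grid* has spacing $wN^2$. Each atom has mass $1/(mt^2)$ and $g=t$. The total mass is $\asymp t^qN^{-2d}$.

2. *The coarse grid* has $2n+1$ equally spaced points per side, where $n=\lceil N^3\rceil$. Each atom has mass $N^{-(3r+1)q-3d-1}$ and $g=\pm N^{-3r-1}$. The sign alternates along the first coordinate, starting with minus.

3. *The levers* are described below.

4. *The reservoir* is one atom $z_*$ that carries the remaining mass, which is $1-o(1)$. There $g$ equals a small constant $g_*=g_*(r,d,c_0)>0$.

To describe the levers, define the sets of scales
$$
\mathsf H=\{(k+1)^{-i}w/N:i\ge0\}\cap[w/N^2,w/N],\qquad\mathsf L=\{2^iw:i\ge0\}\cap[w,1/N].
$$
For $h\in\mathsf H$, put $\alpha=t/h$. Note that
$$
\zeta/h\le\alpha,\qquad\alpha B\le tN^3/w=o(1).\tag{9}
$$
Let
$$
Q_0=\{i+j/B:\ 1\le i\le k,\ 0\le j<k\},
$$
where $i$ and $j$ are integers. Obtain $Q_1$ from $Q_0$ by replacing each integer point $i$ with $i-\zeta/h$. Each of these two sets is $1/B$-separated and lies in $[\frac12,k+\frac12]$.

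A lever is specified by $h\in\mathsf H$, $\ell\in\mathsf L$, a subset $J$ of $Q_0$ or of $Q_1$ with $1\le|J|\le k$, integers $n_b\in[-2k,2k]$ for $b\in J$, and a sign. It has its own origin $z_0$. We use $x\in\mathbf R$ as the coordinate of the point $z_0+\ell x\mathbf e_1$, where $\mathbf e_1$ is the first unit vector. The atoms of the lever are:

- a *heavy* atom at each $b\in J$, with mass $P$ and $g=hb+n_b\zeta$;
- one *light* atom at $\pm\alpha$, according to the sign, with mass $p$ and $g=\pm t$.

We include one lever for every specification. There are $O(\log^2m)$ of them, each of diameter $O(1/N)$. We place them at mutual distances $\gtrsim\log^{-2}m$.

To check Assumption 1, define $g$ near a lever as the linear function $hx$, multiplied by a cutoff of radius $\asymp\log^{-2}m$. Its slope in the original coordinates is $h/\ell\le1/N$. Add bumps of height $n_b\zeta$ and radius $w/(3N)$ at the heavy atoms. On the coarse grid use bumps of radius $\asymp N^{-3}$, and on the fine grid use $t$ times a fixed cutoff. Together these pieces have $C^r$ norm $o(1)$. The bump at $z_*$ has norm at most $c_0/2$ if $g_*$ is small.

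To check Assumption 2, consider separately the fine, coarse, heavy and light atoms. Each of these sets has total mass $o(\min|g|^q)$, where the minimum is over that set. So Assumption 2 holds whenever $c_1\ge2g_*^{-q}$.

#### Step 2. The sample

For an atom $z$, let $\hat p_z$ be its empirical mass and $\hat g_z$ its mean label, taken to be $0$ if $z$ is not sampled. By (8) and the Chernoff and Hoeffding inequalities, the following hold with probability $1-o(1)$:

- at every heavy atom, $\hat p_z\ge P/2$ and $|\hat g_z-g(z)|\le\zeta/2$;
- at every light atom, $|\hat p_z\hat g_z|\le4pt$;
- at the reservoir, $\hat p_{z_*}\hat g_{z_*}\ge g_*/2$ and $1-\hat p_{z_*}\le g_*/4$.

At a fine atom $z$, the variable $t\sum_{i:x_i=z}y_i$ has mean $1$ and variance tending to $1$. Its summands are bounded by $t$. The variables at two different atoms have covariance $-1/m$, and all pairs have the same joint law. By the bivariate central limit theorem and Chebyshev's inequality, the fraction of fine atoms with negative label sum converges in probability to $\mathbf P[N(1,1)<0]>0.15$.

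From now on, we fix a sample that has the three listed properties and for which this fraction is at least $1/10$.

#### Step 3. Optimality conditions

Let $L=m^A$, $\phi\in\Phi(L)$, $\lambda\ge m^{-A}$ and $\hat f=f^\phi_{D,\sigma,\lambda}$. For $|\gamma|\le1$, put
$$
R_\gamma(v)=\tfrac{1+\gamma}2\phi(v)+\tfrac{1-\gamma}2\phi(-v).
$$
The optimality condition for (1) reads
$$
2\lambda\hat f=\sum_zF_zG_z,\qquad-F_z\in\hat p_z\,\partial R_{\hat g_z}(\hat f(z)).\tag{10}
$$
Since $R_\gamma'(0)=-\gamma$, convexity gives
$$
F_z\le\hat p_z\hat g_z\ \text{ if }\hat f(z)\ge0,\qquad F_z\ge\hat p_z\hat g_z\ \text{ if }\hat f(z)\le0.\tag{11}
$$
Definition 1 gives
$$
|F_z-\hat p_z\hat g_z|\le\hat p_zL|\hat f(z)|\qquad\text{if }|\hat f(z)|\le1/L.\tag{12}
$$
Take the inner product of (10) with $\hat f$. By (11),
$$
2\lambda\|\hat f\|_\sigma^2+\sum_z|F_z-\hat p_z\hat g_z|\,|\hat f(z)|=\sum_z\hat p_z\hat g_z\hat f(z)\le\|\hat f\|_\sigma .
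$$
Together with (12), this yields
$$
\|2\lambda\hat f\|_\sigma\le1,\qquad\sum_z|F_z|\le2+\frac L{2\lambda}\le3m^{2A}.\tag{13}
$$

For $0<\gamma\le1/2$, the function $R_\gamma$ is coercive, because $\phi(u)\ge\max\{0,-u\}$. Let $S(\gamma)>0$ be its smallest minimizer. There are subgradients $-\kappa_\pm\in\partial\phi(\pm S(\gamma))$ with $(1+\gamma)\kappa_+=(1-\gamma)\kappa_-$. Here $\kappa_-\ge1$, and hence $\kappa_+>0$. With $\kappa=(\kappa_++\kappa_-)/2$, it follows that
$$
(\gamma-\gamma')\kappa\in\partial R_{\gamma'}(S(\gamma))\quad\text{for all }|\gamma'|\le1,\qquad\kappa\ge\tfrac12.\tag{14}
$$
In particular, $S$ is nondecreasing.

If $S(\gamma)\le1/L$, then $2\gamma=(1-\gamma)(\kappa_--1)-(1+\gamma)(\kappa_+-1)\le2LS(\gamma)$. So in all cases
$$
S(\gamma)\ge\gamma/L.\tag{15}
$$

It suffices to prove that $\mathcal M(\hat f)\ge t^{q+1}N^{-\varkappa}$ for every $\sigma>0$.

#### Step 4. Small and large widths

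*Suppose that $\sigma\le wN$.* Let $z$ be a fine atom with negative label sum. Every other atom is at distance at least $N\sigma$ from $z$. If $\hat f(z)\ge0$, then (10), (11) and (13) give
$$
2\lambda\hat f(z)\le-1/m+3m^{2A}e^{-N^2}<0,
$$
a contradiction. So all these atoms are misclassified, and $\mathcal M(\hat f)\gtrsim t^{q+1}N^{-2d}$.

*Suppose that $\sigma\ge1/N$.* One misclassified coarse atom costs at least $N^{-\varkappa}$. We therefore assume that there is none and derive a contradiction.

Put $f=2\lambda\hat f$. By (13) and the reproducing property, the $n$-th derivative of $f$ in any coordinate is bounded by
$$
\sigma^{-n}\sqrt{(2n)!/n!}\le(2N)^n\sqrt{n!}.
$$
Polynomial interpolation in one coordinate at $n$ nodes thus has error at most $\eta=(2N)^n/\sqrt{n!}$ on $[0,1]$.

On each grid line parallel to $\mathbf e_1$, the function $f$ has $n$ distinct zeros. So $|f|\le\eta$ on the part of that line in $X$. Now interpolate successively in the other coordinates, at $n$ consecutive grid values. These have spacing $\asymp1/n$, so their Lebesgue function on $[0,1]$ is at most $(Cn)^{n-1}/(n-1)!\le C_1^n$. We conclude that
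$$
\sup_X|f|\le C_2^n\eta\le e^{-N}.
$$
Then (12) gives $\sum_z|F_z-\hat p_z\hat g_z|=o(1)$. By (10) and Step 2, $f(z_*)\ge g_*/4-o(1)$, which is a contradiction.

#### Step 5. Intermediate widths: choosing the scales

Let $wN\le\sigma\le1/N$. One misclassified light atom costs $pt\ge t^{q+1}N^{-\varkappa}$. For the rest of the proof, **assume that every light atom is classified correctly**. We will reach a contradiction.

For a given lever, write $\hat f=f_{\rm loc}+e$, where $f_{\rm loc}$ collects the terms of (10) that belong to this lever. By (13), on the atoms of the lever,
$$
|2\lambda e|\le3m^{2A}\exp(-cN^2/\log^4m)\le\exp(-N).\tag{16}
$$

We first show that
$$
\lambda S(w/N)\le6pt.\tag{17}
$$
Use the lever with $h=w/N$, $\ell=w$, $J=\{1\}$, $n_1=1$ and the light atom at $-\alpha$. Let $F_1$ and $F_0$ be the coefficients of its heavy and light atoms. Let $\chi\ge1/2$ be the kernel value between them.

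Since $\hat f(-\alpha)<0$, we have $F_0\ge-4pt$ by (11), and $F_0+\chi F_1<\exp(-N)$ by (16). Thus $F_1\le10pt$. If $\hat f(1)<S(h)$, then (14) would give $F_1\ge P\zeta/8$, contrary to (8). Therefore
$$
2\lambda S(h)\le2\lambda\big(\hat f(1)-\chi\hat f(-\alpha)\big)\le(1-\chi^2)F_1+2\exp(-N)\le12pt,
$$
which proves (17).

By (15) and (17), the values of $S$ on $\mathsf H$ lie in $[m^{-A-1},m^A]$. The set $\mathsf H$ has $\asymp\log m$ elements. By the pigeonhole principle, we can fix $h\in\mathsf H$ such that $(k+1)h\in\mathsf H$ and
$$
W:=S((k+1)h)\lesssim S(h).\tag{18}
$$

Define $\theta_*>0$ by $\theta_*^{2k}=\lambda\alpha W/(pt)$. By (15) and (17), $m^{-2A}\le\theta_*^{2k}\le6\alpha$. Hence $1/N\le\theta_*=o(1)$, and $\theta_*\sigma\in[w,1/N]$. Fix $\ell\in\mathsf L$ such that $\theta:=\ell/\sigma\in[\theta_*/2,\theta_*]$. Put $\Lambda_j=\theta^{2j}pt/\lambda$. Then
$$
W\lesssim\Lambda_0,\qquad\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_k\asymp\alpha W.\tag{19}
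$$

We now use only the levers with these values of $h$ and $\ell$. In their coordinates, the kernel is $K(x,y)=\exp(-\theta^2(x-y)^2)$.

#### Step 6. Interpolation with a flat Gaussian

For a finite set $J$, let $\omega_J(x)=\prod_{b\in J}(x-b)$. For $b\in J$, let $u_b^J$ be the function in the span of $\{K(\cdot,a):a\in J\}$ that equals $1$ at $b$ and $0$ on the rest of $J$. Put
$$
K_J(x,y)=K(x,y)-\sum_{b\in J}u_b^J(y)K(x,b).
$$
All $C^2$ norms below are taken on $[-1,k+1]$, or on its square.

**Lemma 4.** *Let $J\subset[-1,k+1]$ and $|J|=j\le k$. Then*
$$
K_J(x,y)=\theta^{2j}\omega_J(x)\omega_J(y)\,\Xi_J(x,y),\qquad u_b^J(x)=\frac{\omega_{J\setminus b}(x)}{\omega_{J\setminus b}(b)}\,\Xi_{J,b}(x),
$$
*where $\Xi_J\to2^j/j!$ and $\Xi_{J,b}\to1$ in $C^2$ as $\theta\to0$, uniformly in $J$.*

**Proof.** The determinant $\det(K(x_i,y_l))_{i,l\le n}$ is entire in $(\theta^2,x,y)$, and it is antisymmetric in $x$ and in $y$. So it is divisible by the Vandermonde determinants $\operatorname{Van}(x)$ and $\operatorname{Van}(y)$. Expand $\exp(2\theta^2x_iy_l)$ and apply the Cauchy–Binet formula. The determinant then equals
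$$
\operatorname{Van}(x)\operatorname{Van}(y)\Big(\prod_{i=0}^{n-1}\frac{(2\theta^2)^i}{i!}\Big)\big(1+\theta^2E_n(\theta^2,x,y)\big),
$$
with $E_n$ entire. By the Schur complement formula and Cramer's rule, $K_J$ and $u_b^J$ are ratios of such determinants. $\square$

Given values $v$, let $f_J=f_{J,v}=\sum_{b\in J}v_bu_b^J$ be their interpolant on $J$. Let $|f_J|_1$ be the sum of the absolute values of its coefficients in the basis $\{K(\cdot,b)\}$.

Adding a node $b$ changes the interpolant by a multiple of $K_J(\cdot,b)$. We may therefore define a number $\Delta_{J,b}$ by
$$
f_{J\cup b}-f_J=\Delta_{J,b}\,\omega_J(\cdot)\,\Xi_J(\cdot,b)=\frac{\Delta_{J,b}}{\theta^{2j}\omega_J(b)}K_J(\cdot,b),\qquad j=|J|.\tag{20}
$$
If $J\cup b$ is $1/B$-separated, Lemma 4 gives
$$
\|f_{J\cup b}-f_J\|_{C^2}\lesssim|\Delta_{J,b}|,\qquad|f_{J\cup b}-f_J|_1\lesssim\theta^{-2j}B^j|\Delta_{J,b}|.\tag{21}
$$

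We also need to exchange one node for another. Let $J=I\cup a$ and $J'=I\cup b$ be subsets of $[\frac12,k+\frac12]$ of size at most $k$, where $a,b\notin I$ and $a\ne b$. No separation is assumed here. We have
$$
f_{J'}-f_J=(v_b-f_J(b))\frac{K_I(\cdot,b)}{K_I(b,b)}-\frac{\Delta_{I,a}}{\theta^{2|I|}\omega_I(a)}K_{J'}(\cdot,a).
$$
Indeed, both sides lie in the span of the kernels at $J'\cup a$. They have the same coefficient of $K(\cdot,a)$, and they agree on $J'$.

Evaluate this identity at $\alpha$, where $|\omega_I|\asymp1$ and $|\omega_{J'}|\asymp1$. Lemma 4 gives
$$
\frac{|v_b-f_J(b)|}{|\omega_I(b)|}\lesssim|f_{J'}(\alpha)-f_J(\alpha)|+\theta^2|a-b|\,|\Delta_{I,a}|.\tag{22}
$$

#### Step 7. Consequences of correct classification

Let $Q$ be $Q_0$ or $Q_1$. For integers $0\le n\le2k+1$, define the box
$$
\mathcal B_n=\prod_{b\in Q}\big[S(hb-n\zeta),\,S(hb+n\zeta)\big]\subset[0,W]^Q .
$$

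**Lemma 5.** *Let $J\subset Q$, $1\le|J|=j\le k$ and $0\le n\le2k-1$. Suppose that $\lambda|f_{J,v}|_1\le P\zeta/40$ for all $v\in\mathcal B_{n+2}$. Then, for all $v\in\mathcal B_n$,*
$$
f_{J,v}(\alpha)\ge-C\Lambda_j,\qquad f_{J,v}(-\alpha)\le C\Lambda_j .
$$

**Proof.** For the first inequality, use the lever on $J$ whose light atom is at $\alpha$ and whose heavy atoms have the values
$$
g_b=hb-(n+1)\zeta\operatorname{sign}u_b^J(\alpha).
$$
Let $\mathcal B'=\prod_{b\in J}[S(g_b-\zeta),S(g_b+\zeta)]$. Each of its factors lies in the corresponding factor of $\mathcal B_{n+2}$. Since $S$ is monotone, $f_{J,v'}(\alpha)\le f_{J,v}(\alpha)$ for all $v'\in\mathcal B'$ and $v\in\mathcal B_n$. So it suffices to find one $v'\in\mathcal B'$ with $f_{J,v'}(\alpha)\ge-C\Lambda_j$.

Put $\bar F=\hat p_\alpha\hat g_\alpha$, so that $|\bar F|\le4pt$. Let $v'$ minimize over $\mathcal B'$ the convex function
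$$
\sum_{b\in J}\hat p_bR_{\hat g_b}(v_b)+\lambda\|f_{J,v-e}\|^2-\bar Ff_{J,v}(\alpha).\tag{23}
$$
Here the norm is that of the kernel $K$, and $e$ stands for the values on $J$ of the remainder in (16). Let $F_b'$ be the partial derivative in $v_b$, at $v'$, of the last two terms together. It equals $2\lambda$ times the $b$-th coefficient of $f_{J,v'-e}$, minus $\bar Fu_b^J(\alpha)$.

The inverse Gram matrix of $J$ is positive definite, with diagonal entries $1/K_{J\setminus b}(b,b)\lesssim(B/\theta)^{2k}$. These are polynomially bounded in $m$, so by (16) the contribution of $e$ to $F'_b$ is $o(P\zeta)$. Also $|\bar Fu_b^J(\alpha)|\lesssim ptB^{k-1}=o(P\zeta)$. The hypothesis now gives $|F_b'|<P\zeta/8$.

By (14), $\hat p_bR_{\hat g_b}$ has a subgradient at least $P\zeta/8$ at $S(g_b+\zeta)$. It has a subgradient at most $-P\zeta/8$ at $S(g_b-\zeta)$. Thus the function $s\mapsto\hat p_bR_{\hat g_b}(s)+F_b's$ attains its minimum over $\mathbf R$ between these two points. By the optimality of $v'$ in (23), $v_b'$ minimizes this function on that interval. Therefore
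$$
-F_b'\in\hat p_b\,\partial R_{\hat g_b}(v_b').\tag{24}
$$

Now define
$$
\bar f=f_{J,v'-e}+\frac{\bar F}{2\lambda}K_J(\cdot,\alpha)=\frac1{2\lambda}\Big(\sum_{b\in J}F_b'K(\cdot,b)+\bar FK(\cdot,\alpha)\Big).
$$
Since $\bar f+e=v'$ on $J$,
$$
2\lambda\|f_{\rm loc}-\bar f\|^2=\sum_{b\in J}(F_b-F_b')(\hat f(b)-v_b')+(F_\alpha-\bar F)\big(\hat f(\alpha)-\bar f(\alpha)-e(\alpha)\big).
$$
The sum over $J$ is nonpositive, by (10), (24) and the monotonicity of subgradients. Correct classification means $\hat f(\alpha)\ge0$, so $F_\alpha\le\bar F$ by (11).

If $\bar f(\alpha)+e(\alpha)$ were negative, the last term would be nonpositive too. Then $f_{\rm loc}=\bar f$, and so $\hat f(\alpha)<0$, a contradiction. Hence
$$
0\le f_{J,v'}(\alpha)+\frac{\bar F}{2\lambda}K_J(\alpha,\alpha)+\big(e(\alpha)-f_{J,e}(\alpha)\big).
$$
The middle term is $O(\Lambda_j)$ by Lemma 4, and the last is $o(\Lambda_j)$ by (16). This proves the first inequality.

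For the second, put the light atom at $-\alpha$ and take $g_b=hb+(n+1)\zeta\operatorname{sign}u_b^J(-\alpha)$. Now $\hat f(-\alpha)<0$ and $F_{-\alpha}\ge\bar F$. The same argument gives $\bar f(-\alpha)+e(-\alpha)\le0$, and hence $f_{J,v}(-\alpha)\le f_{J,v'}(-\alpha)\le C\Lambda_j$. $\square$

The next lemma verifies the hypothesis of Lemma 5 by induction on the number of nodes. Let $J_j=\{1,\dots,j\}$ if $Q=Q_0$. If $Q=Q_1$, let $J_j$ be this set shifted by $-\zeta/h$.

**Lemma 6.** *Let $0\le j\le k$ and $v\in\mathcal B_{2(k-j)+1}$. For all $J\subset Q$ with $|J|=j$ and all $b\in Q\setminus J$,*
$$
|f_J(\pm\alpha)|\lesssim\Lambda_j,\qquad|\Delta_{J,b}|\lesssim B\Lambda_j,\qquad\|f_J-f_{J_j}\|_{C^2}\lesssim B\Lambda_j .
$$

**Proof.** For $j=0$, we have $f_\emptyset=0$ and $|\Delta_{\emptyset,b}|=v_b\le W\lesssim\Lambda_0$.

Let $j\ge1$, and assume the lemma for all smaller indices. Build $f_J$ one node at a time. By (21) and (8), for all values in $\mathcal B_{2(k-j)+3}$,
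$$
\lambda|f_J|_1\lesssim\sum_{i<j}\lambda\theta^{-2i}B^{i+1}\Lambda_i\lesssim ptB^k=o(P\zeta).
$$
So Lemma 5 applies. Fix $v\in\mathcal B_{2(k-j)+1}$. The two inequalities of Lemma 5 imply
$$
|f_J(\pm\alpha)|\le C\Lambda_j+|f_J(\alpha)-f_J(-\alpha)|\le C\Lambda_j+2\alpha\|f_J\|_{C^2}.\tag{25}
$$

Let $M$ be the maximum of $|f_J(\pm\alpha)|$ over both signs and all $J\subset Q$ of size $j$. Write $J=I\cup a$. By (20), the left side of (22) is $\asymp|a-b|\,|\Delta_{J,b}|$. Since $|a-b|\ge1/B$, we get
$$
|\Delta_{J,b}|\lesssim BM+\theta^2B\Lambda_{j-1}=B(M+\Lambda_j).
$$

An exchange of nodes is an addition followed by a deletion. By (21), it changes the interpolant by $O(B(M+\Lambda_j))$ in $C^2$. Every $J$ is at most $j$ exchanges away from $J_j$, so
$$
\|f_J-f_{J_j}\|_{C^2}\lesssim B(M+\Lambda_j).
$$
The set $J_j$ is $1$-separated, so Lemma 4 gives $\|f_{J_j}\|_{C^2}\lesssim W$. Now (25) yields
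$$
M\lesssim\Lambda_j+\alpha W+\alpha B(M+\Lambda_j).
$$
By (9) and (19), $M\lesssim\Lambda_j$. All three assertions follow. $\square$

#### Step 8. The contradiction

Assign the value $v_b=S(hb)$ to each $b\in Q_0$. Assign the value $S(hi)$ to each shifted point $i-\zeta/h$. These values lie in $\mathcal B_1$ both for $Q_0$ and for $Q_1$.

Let $f$ be their interpolant on $\{1,\dots,k\}$. Then $\|f\|_{C^2}\lesssim W$. Lemma 6 gives $|f(\alpha)|\lesssim\alpha W$, so $f(0)=o(W)$.

Fix $1\le i\le k$, and apply (22) with
$$
I=\{i+j/B:1\le j<k\},\qquad a=i,\qquad b=i-\zeta/h .
$$
Here $J=I\cup a\subset Q_0$ and $J'=I\cup b\subset Q_1$. By Lemma 6 and (9), the right side of (22) is $O(\Lambda_k)=O(\alpha W)$. On the left side, $v_b=v_a=f_J(a)$ and $|\omega_I(b)|\lesssim B^{-(k-1)}=\zeta/(Nt)$. Therefore
$$
\frac{|f_J(a)-f_J(b)|}{a-b}\lesssim\frac h\zeta\cdot\frac\zeta{Nt}\cdot\frac th\,W=\frac WN .
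$$
Lemma 6 also gives $\|f_J-f\|_{C^2}\lesssim\alpha BW=o(W)$. The mean value theorem now shows that $f'(i)=o(W)$.

Let $\Pi$ be the polynomial of degree less than $k$ with $\Pi(i)=S(hi)$ for $1\le i\le k$. By Lemma 4, $\|f-\Pi\|_{C^2}=o(W)$. Thus $\Pi(0),\Pi'(1),\dots,\Pi'(k)$ are all $o(W)$. These values determine $\Pi$ linearly, so $S(h)=\Pi(1)=o(W)$. This contradicts (18).

Hence some light atom is misclassified whenever $wN\le\sigma\le1/N$. Together with Step 4, this gives
$$
\mathcal M(\hat f)\ge t^{q+1}N^{-\varkappa}\ge m^{-\beta(2r+q)-\nu}
$$
for all $\phi\in\Phi(m^A)$, $\sigma>0$ and $\lambda\ge m^{-A}$. $\square$

### 6.3 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** By enlarging $C$, we may assume that $m\ge200$. By (6), the function $f_0=g_\sigma$ satisfies the hypotheses of Theorem 5 with $t=\sigma^r$ and $\mu=\sigma^d\ge1/m$. Our choice of $\sigma$ gives
$$
\frac{\sigma^{-d}}{mt}=t^{q+1}=m^{-\beta(2r+qr)},\qquad\sigma^{-d}t^{-2}=m^{(2r+d)/(2r+qr+d)}.
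$$
Both assertions follow. $\square$

**The minimax bound (2).** Audibert and Tsybakov allow mass on $\{g=0\}$, which Assumption 2 excludes when $q>0$. Their argument applies once this mass is moved to a reservoir.

Specifically, let $w=m^{-1/(2r+qr+d)}$. Take $\asymp w^{-d}$ atoms at spacing $w$, each with mass $cw^{-2r}/m$ and $g=\pm cw^r$. Put the remaining mass at $z_*$, as in Step 1. For small $c$ and large $c_1^*$, every choice of signs gives a member of $\mathcal P$. Flipping one sign changes the law of the sample by a bounded Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a lower bound of order $w^{-d}\cdot w^{-2r}m^{-1}\cdot w^r=m^{-\beta(2r+qr)}$.

**Proof of Corollary 1.** The parameters of Theorem 1 lie in the range of the infimum. Integrating its tail bound gives the upper estimate. The lower estimate follows from Theorem 2 if $r>1$, and from (2) if $r\le1$. Finally, $\beta$ is strictly increasing, and $2r+q\min\{r,1\}=2r+qr$ exactly when $r\le1$ or $q=0$. $\square$
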